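# Kernels Are Complete for Distributionally Robust Generalization Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust optimization (DRO) bounds the population risk of every model once its uncertainty set contains the population. Staib and Jegelka showed that maximum mean discrepancy (MMD) balls make this argument effective when the losses lie in a reproducing kernel Hilbert space (RKHS). We prove that an approximate form of this assumption is necessary for *every* uncertainty set with a small semidefinite representation, however the set is chosen from the data. We also prove a converse. On supports of size linear in the sample size, a loss class can be certified at a polynomial rate by sets of polynomial size if and only if it can be certified at a polynomial rate by MMD balls with capped weights. For support vector machines, accuracy $\delta$ requires size $\exp(\delta^{-2})$, up to logarithmic factors in the exponent, and this size suffices. For linear models in general, polynomial size and a polynomial rate are compatible exactly when the loss is real-analytic.

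## 1 Introduction

DRO offers a short route to generalization. One builds an uncertainty set $\mathcal U$ from $n$ samples and evaluates each model $f$ by its worst-case risk $\sup_{Q\in\mathcal U}\mathbb E_Q[\ell_f]$. If $\mathcal U$ contains the population $P$, this value bounds the true risk of all models at once.

For this argument to be useful, the set should contain $P$, give tight bounds, and have a manageable convex description. Staib and Jegelka [2019] observed that the usual choices fall short. A $\phi$-divergence ball typically misses $P$, and a Wasserstein ball in dimension $d$ needs radius $n^{-1/d}$. They proposed MMD balls, which contain $P$ at radius $n^{-1/2}$, and recovered the classical bound for Gaussian kernel ridge regression. Their argument needs the *loss* $\ell_f$ to have small RKHS norm.

This leaves a basic question. Is the RKHS assumption a limitation of MMD, or of the whole approach? One might hope that a learned transport cost, a new divergence, or a combination of constraints would handle the losses that kernels cannot.

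In this paper, we show that the limitation belongs to the approach. We allow any set that a semidefinite program can represent, and we let it depend arbitrarily on the sample and the loss class. From the existence of such sets with tight bounds, we construct a kernel that approximates every loss in the class. Our contributions are:

1. We prove that tractable DRO bounds force the losses to lie near an RKHS ball (Theorem 3.1).
2. We prove a converse, and so characterize the loss classes that DRO certifies at a polynomial rate. Capped MMD balls are complete for this task (Corollary 3.1).
3. We determine the tradeoff between size and accuracy for the hinge loss. Matching the Rademacher bound $O(n^{-1/2})$ requires size $\exp(\Omega(n/\log^4 n))$ (Theorem 4.1).
4. For linear models, we show that analyticity of the loss is the exact dividing line, and that one fixed kernel covers all positive cases (Theorem 5.1).

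## 2 Background and Related Work

Let $\mathcal X$ be a set, and let $\mathcal F$ be a class of models with losses $\ell_f:\mathcal X\to[0,1]$. The sample size is $n\ge4$. The letters $c,C$ denote positive universal constants that may change from line to line. We study the following argument, which Staib and Jegelka [2019] singled out.

**Principle 2.1 (DRO Generalization Principle).** *On the event $P\in\mathcal U$, every $f$ satisfies $\mathbb E_P[\ell_f]\le\sup_{Q\in\mathcal U}\mathbb E_Q[\ell_f]$.*

To measure the complexity of an uncertainty set, we restrict it to finitely many points. A *pool* is a finite set $X\subseteq\mathcal X$, and $\Delta(X)\subset\mathbb R^X$ is its probability simplex. A *rule* on $X$ maps each sample $S\in X^n$ to a set $\mathcal U(S)\subseteq\Delta(X)$.

**Definition 2.1.** A rule has *size* at most $r$ if every $\mathcal U(S)$ is an affine image of $\mathcal L\cap\mathbb S^r_+$ for some affine subspace $\mathcal L$. Here $\mathbb S^r_+$ is the cone of $r\times r$ positive semidefinite matrices.

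Conic representability is a standard notion of tractability in DRO [Wiesemann et al., 2014]. On $m$ points, an MMD ball for any kernel has size at most $2m+1$. A Wasserstein ball for any cost has size at most $m^2+1$. Total variation, Hellinger and $\chi^2$ balls have size $O(m)$. Sizes add under intersection. For sets such as relative entropy balls, our results apply to any semidefinite outer approximation.

**Definition 2.2.** A rule has *gap* $\delta$ if, for every $P\in\Delta(X)$, with probability at least $3/4$ over $S\sim P^n$,
$$P\in\mathcal U(S)\qquad\text{and}\qquad \sup_{Q\in\mathcal U(S)}\mathbb E_Q[\ell_f]\le\mathbb E_P[\ell_f]+\delta\quad\text{for all }f\in\mathcal F.\tag{1}$$
The class $\mathcal F$ is *$(n,r,\delta)$-certifiable* if every pool of at most $4n$ points has a rule of size at most $r$ and gap $\delta$. It is *polynomially certifiable* if, for some integer $a$ and some $\theta>0$, it is $(n,n^a,O(n^{-\theta}))$-certifiable for all $n$.

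The rule may be designed for the pool, at unlimited computational cost. A rule on all of $\mathcal X$ gives a rule with the same gap on each pool, by intersection with $\Delta(X)$. Our lower bounds therefore apply to such rules too.

Both parts of (1) matter. We do not rule out bounds that hold without $P\in\mathcal U$, such as those of Namkoong and Duchi [2017] and Gao [2023]. Nor do we rule out sets tailored to a single model.

**Maximum mean discrepancy.** Let $k$ be a kernel with $k(x,x)\le1$ and RKHS $\mathcal H_k$. Then
$$d_k(P,Q)=\sup\{\mathbb E_P[g]-\mathbb E_Q[g]:\|g\|_{\mathcal H_k}\le1\}.$$
The empirical distribution satisfies $\mathbb E\,d_k(P,\hat P_n)^2\le1/n$. The next quantity measures how nearly the losses lie in an RKHS ball.

**Definition 2.3.** The *kernel approximation error* of $\mathcal F$ is
$$\kappa(\epsilon)=\sup_\nu\,\inf_k\,\sup_{f\in\mathcal F}\,\inf_{g\in\mathcal H_k}\big\{\mathbb E_\nu|\ell_f-g|+\epsilon\|g\|_{\mathcal H_k}\big\},$$
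where $\nu$ ranges over finitely supported distributions and $k$ over kernels with $k(x,x)\le1$.

The assumption $\|\ell_f\|_{\mathcal H_k}\le\Lambda$ of Staib and Jegelka gives $\kappa(\epsilon)\le\Lambda\epsilon$.

**Further related work.** Zhu et al. [2021] develop duality for MMD DRO. Zeng and Lam [2022] bound its excess risk, including for losses outside the RKHS, where they obtain logarithmic rates with the Gaussian kernel. These results concern given uncertainty sets. Dagan and Feldman [2020] prove exponential lower bounds for learning linear models from statistics fixed in advance. Our rules see the entire sample before choosing any constraint.

Our tools come from extension complexity. Lemma A.1 combines the factorization theorem of Gouveia et al. [2013] with a rescaling in the spirit of Briët et al. [2015]. Lee et al. [2015] related general semidefinite programs to sums of squares, and Kothari and Lin [2026] obtained exponential lower bounds for constraint satisfaction. The preprint [arXiv:2612.35578, Theorem 3.4] shows that noise brings a positive semidefinite matrix function close to a positive semidefinite polynomial of low degree. Lemma A.2 is a statement of this kind. We claim no novelty for it, and prove it with the parameters we need.

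The truncation argument in Appendix A is a form of pseudocalibration, which Brown-Cohen and Raghavendra [2020] used against linear programs on random instances. Barak and Moitra [2016] connected tractable Rademacher bounds with the refutation of random instances. Duality between $L^1$ approximation and bounded witnesses appears in agnostic learning [Dachman-Soled et al., 2015]. Brennan et al. [2021] pass from pairwise correlations to low-degree bounds. Our contribution is to show that the coverage requirement exposes every data-driven uncertainty set to these methods, and to derive the characterizations that follow.

## 3 Generalization bounds via tractable DRO

For a parameter $4\le\lambda\le n$, set
$$D=\left\lceil\frac{4\log(nr)}{\log\lambda}\right\rceil,\qquad K=4D+2.\tag{2}$$
Our main result extracts a kernel from any family of tractable uncertainty sets.

**Theorem 3.1.** *If $\mathcal F$ is $(n,r,\delta)$-certifiable, then for every $4\le\lambda\le n$,*
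$$\kappa(n^{-3K})\le C\sqrt{\lambda\log n}\,\big(\delta+n^{-1/2}\big).$$

For the converse, a *capped MMD ball* is an MMD ball intersected with upper bounds on the individual weights $Q(x)$. The kernel and the caps may depend on the data.

**Theorem 3.2.** *Every class is $(n,13n,\delta)$-certifiable by capped MMD balls, with*
$$\delta=C\log n\,\big(\kappa(n^{-1/2})+n^{-1/2}\big).$$

Together, the two theorems characterize the reach of Principle 2.1.

**Corollary 3.1.** *For any loss class, the following are equivalent:*

*(a) $\mathcal F$ is polynomially certifiable.*

*(b) $\kappa(\epsilon)=O(\epsilon^{\theta})$ for some $\theta>0$.*

*(c) $\mathcal F$ is polynomially certifiable by capped MMD balls.*

*Proof.* Theorem 3.2 shows that (b) implies (c), and (c) implies (a) by definition. Assume (a), with $\theta\le1/2$ without loss of generality. For large $n$, take $\lambda=n^\theta$. Then $K=4\lceil4(a+1)/\theta\rceil+2$ does not depend on $n$, and Theorem 3.1 gives $\kappa(n^{-3K})=O(n^{-\theta/4})$. Since $\kappa$ is nondecreasing, taking $n=\lfloor\epsilon^{-1/(3K)}\rfloor$ proves (b). ∎

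The equivalence does not preserve the exponent, and we do not claim that the kernel can be found efficiently. Section 5 gives an explicit kernel for linear models.

### 3.1 Bounding the DRO adversary's problem from below

Write $\langle g,h\rangle_\nu=\mathbb E_\nu[gh]$. The obstruction to tractable DRO is a large family of nearly orthogonal perturbations, each of which increases some loss.

**Definition 3.1.** Let $\nu$ be finitely supported. A *witness of strength $\eta\ge0$* is a random pair $(f,\psi)$, taking finitely many values, such that
$$f\in\mathcal F,\qquad\psi:\mathcal X\to[-1,1],\qquad\mathbb E_\nu[\psi]=0,\qquad\langle\psi,\ell_f\rangle_\nu=\eta.$$
Its *$K$-correlation* is $(\mathbb E|\langle\psi,\psi'\rangle_\nu|^K)^{1/K}$, where $\psi'$ is an independent copy of $\psi$.

**Proposition 3.1.** *Let $\mathcal F$ be $(n,r,\delta)$-certifiable, and let $\lambda,K$ be as in (2). Every witness with $K$-correlation at most $n^{-3}$ has strength*
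$$\eta\le C\sqrt{\lambda\log n}\,\big(\delta+n^{-1/2}\big).$$

The proof is in Appendix A. A sample of size $n$ leaves $n$ binary choices about the population undetermined. A set that contains the population must therefore contain much of an $n$-dimensional cube of distributions. If the set has a small representation, then after adding noise its bounds are explained by sums of squares of low degree on this cube. Such polynomials cannot distinguish a random vertex from one drawn according to the witness, although the latter has larger loss.

### 3.2 From uncertainty sets to kernels and back

*Proof of Theorem 3.1.* Fix $\nu$. Let $\eta$ be twice the bound in Proposition 3.1, with $C\ge1$, and let $\tau=n^{-4}$. Consider sequences $(f_1,\psi_1),\dots,(f_m,\psi_m)$ with
$$|\psi_s|\le1,\quad\mathbb E_\nu[\psi_s]=0,\quad\langle\psi_s,\ell_{f_s}\rangle_\nu=\eta,\quad|\langle\psi_s,\psi_t\rangle_\nu|\le\tau\quad(s\ne t).$$
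If $m=n^{4K}$, a uniformly random member is a witness with $K$-correlation at most $(\tau^K+1/m)^{1/K}\le n^{-3}$. This contradicts Proposition 3.1. Hence some sequence with $0\le m<n^{4K}$ cannot be extended. Put $\psi_0=1$ and
$$k(x,x')=\frac1{m+1}\sum_{s=0}^m\psi_s(x)\psi_s(x').$$

Fix $f$. Linear programming duality gives
$$\max\big\{\langle\psi,\ell_f\rangle_\nu:\ |\psi|\le1,\ \mathbb E_\nu[\psi]=0,\ |\langle\psi,\psi_s\rangle_\nu|\le\tau\text{ for }s\ge1\big\}
=\min_{\alpha}\Big\{\mathbb E_\nu\Big|\ell_f-\sum_{s=0}^m\alpha_s\psi_s\Big|+\tau\sum_{s=1}^m|\alpha_s|\Big\}.$$
The maximum is below $\eta$, since otherwise a scaled maximizer would extend the sequence.

Let $g=\sum_s\alpha_s\psi_s$ for a minimizer $\alpha$. Then $\mathbb E_\nu|\ell_f-g|\le\eta$ and $\sum_{s\ge1}|\alpha_s|\le n^4\eta$. Also $|\alpha_0|=|\mathbb E_\nu[g]|\le1+\eta$. Since $\eta\ge n^{-1/2}$, we obtain $\|\alpha\|_1\le n^5\eta$. Therefore
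$$\|g\|_{\mathcal H_k}\le\sqrt{m+1}\,\|\alpha\|_2\le n^{2K+5}\eta\le n^{3K}\eta .$$
This proves $\kappa(n^{-3K})\le2\eta$. ∎

*Proof of Theorem 3.2.* Split the sample into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with empirical distributions $\hat P'$ and $\hat P''$. On the pool, define
$$u(x)=2\hat P'(x)+\frac{120\log n}{n},\qquad M=\sum_xu(x)\le2+480\log n.$$
Choose $k$ within $n^{-1/2}$ of the infimum in Definition 2.3, for $\nu=u/M$ and $\epsilon=n^{-1/2}$. Let
$$\mathcal U=\{Q\in\Delta(X):\ Q\le u,\ d_k(Q,\hat P'')\le4n^{-1/2}\}.$$
This set has size at most $3|X|+1\le13n$.

If $P(x)>120\log n/n$, the Chernoff bound gives $\Pr[\hat P'(x)<P(x)/2]\le n^{-5}$. So $P\le u$ except with probability $4n^{-4}\le1/64$. The kernel is independent of $\hat P''$. By Markov's inequality, $P$ therefore satisfies the MMD constraint except with probability $1/8$.

When $P\in\mathcal U$, every $Q\in\mathcal U$ satisfies $|Q-P|\le u$ and $d_k(Q,P)\le8n^{-1/2}$. For every $g\in\mathcal H_k$, it follows that
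$$\mathbb E_Q[\ell_f]-\mathbb E_P[\ell_f]\le M\,\mathbb E_\nu|\ell_f-g|+8n^{-1/2}\|g\|_{\mathcal H_k}.$$
Taking the infimum over $g$ finishes the proof. ∎

## 4 Connections to support vector machines

We now let $\mathcal X$ be the unit ball of $\ell_2$. A point $x$ represents a feature vector multiplied by its label. For a continuous function $\varphi$, let $\mathcal F_{\varphi,B}$ consist of the losses
$$\ell_w(x)=\varphi(\langle w,x\rangle),\qquad\|w\|\le B.$$
We rescale $\varphi$ affinely so that it maps $[-B,B]$ into $[0,1]$. For Lipschitz $\varphi$, empirical risks converge uniformly at rate $n^{-1/2}$ [Bartlett and Mendelson, 2002]. We ask what it costs DRO to match this rate.

### 4.1 Witnesses from finite differences

Define the centered difference
$$\nabla_h^j\varphi(t)=\sum_{i=0}^j(-1)^i\binom ji\varphi\big(t+(j-2i)h\big).$$

**Lemma 4.1.** *Let $j,b\ge1$ be integers, and suppose $2(t^2+h^2j^2b)\le B^2$. Then $\mathcal F_{\varphi,B}$ has a witness of strength $2^{-j}|\nabla_h^j\varphi(t)|$ whose $K$-correlation is at most $(K/b)^{j/2}$ for all $K\ge2$. The distribution $\nu$ is supported on unit vectors in $\mathbb R^{jb+1}$.*

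*Proof.* Draw independent uniform signs $s_1,\dots,s_j$ and indices $i_1,\dots,i_j\in[b]$. Let $\nu$ be the law of
$$x=\frac1{\sqrt2}\Big(1,\ \frac1{\sqrt j}\sum_{a=1}^js_ae_{a,i_a}\Big).$$
For uniform $v\in\{\pm1\}^{j\times b}$, put
$$w_v=\sqrt2\,(t,\,h\sqrt j\,v),\qquad\xi_a=s_av_{a,i_a},\qquad\psi_v(x)=\prod_{a=1}^j\xi_a,$$
and set $\psi_v=0$ off the support of $\nu$. Then $\|w_v\|\le B$ and $\langle w_v,x\rangle=t+h\sum_a\xi_a$.

For fixed $v$, the $\xi_a$ are independent uniform signs. Hence $\mathbb E_\nu[\psi_v]=0$ and $\langle\psi_v,\ell_{w_v}\rangle_\nu=2^{-j}\nabla^j_h\varphi(t)$. If this number is negative, negate every $\psi_v$. Finally,
$$\langle\psi_v,\psi_{v'}\rangle_\nu=\prod_{a=1}^j\Big(\frac1b\sum_{i=1}^bv_{a,i}v'_{a,i}\Big).$$
The factors are independent, and each has $L^K$ norm at most $\sqrt{K/b}$ by Khintchine's inequality. ∎

### 4.2 Implications: the hinge loss

**Theorem 4.1.** *Let $\varphi(t)=(1-t)_+/3$, $B=2$ and $n^{-1/2}\le\delta\le1$.*

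*(a) If $\mathcal F_{\varphi,B}$ is $(n,r,\delta)$-certifiable, then $\displaystyle\log(nr)\ge\frac{c}{\delta^2\log^4n}$.*

*(b) The class is $(n,r,C\delta)$-certifiable by polytopes, with $\displaystyle\log r\le\frac{C\log n}{\delta^2}$.*

*Proof.* (a) Take $\lambda=4$, so that $K\le C\log(nr)$. Apply Lemma 4.1 with
$$j=2\lceil2\log_2n\rceil,\qquad b=4K,\qquad t=1,\qquad h=\frac1{j\sqrt b}.$$
The $K$-correlation is at most $2^{-j}\le n^{-3}$. The loss equals $\frac h6(|\sum_a\xi_a|-\sum_a\xi_a)$, and its linear part is orthogonal to $\prod_a\xi_a$.

For an even integer $s$, we have $\mathbb E[\xi_1\xi_2\,|s+\xi_1+\xi_2|]=\mathbf 1\{s=0\}$. Moreover, $\xi_3\cdots\xi_j$ is constant on the event $\xi_3+\dots+\xi_j=0$. The strength is therefore
$$\eta=\frac h6\Pr[\xi_3+\dots+\xi_j=0]\ge c\,j^{-3/2}K^{-1/2}.$$
Proposition 3.1 gives $\eta\le C\delta\sqrt{\log n}$, and (a) follows.

(b) We use the standard perceptron covering argument. Given $w$, start from $w'=0$. While some $x$ in the pool has $|\langle w-w',x\rangle|>\delta$, add $\pm\delta x$ to $w'$, with the sign of that inner product. Each step decreases $\|w-w'\|^2$ by at least $\delta^2$. So there are at most $(8n+1)^{4/\delta^2}$ possible outputs. Keep one $w$ for each output that occurs. The resulting set $\mathcal N$ approximates every predictor within $2\delta$ on the pool.

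Let $\mathcal U$ consist of all $Q\in\Delta(X)$ with $|\mathbb E_Q[\ell_w]-\mathbb E_{\hat P_n}[\ell_w]|\le Cn^{-1/2}$ for $w\in\mathcal N$. By uniform convergence, it contains $P$ with probability at least $3/4$. Its gap is at most $4\delta+2Cn^{-1/2}$, and its size is at most $4n+2|\mathcal N|$. ∎

Thus, up to logarithmic factors in the exponent, no uncertainty set improves on listing one constraint for each model in a net. Sets of polynomial size have gap $\Omega(\log^{-5/2}n)$.

The lower bound also holds for Gaussian kernel machines. On the unit sphere, $\langle w,x\rangle$ agrees with $e^{(1-\|x\|^2)/(2\sigma^2)}\langle w,x\rangle$. This function has norm $\sigma e^{1/(2\sigma^2)}\|w\|$ in the Gaussian RKHS of bandwidth $\sigma$, in every dimension.

## 5 Approximation and connections to analytic losses

Smoothing the hinge, as in the Huber loss, does not restore a polynomial rate. The exact condition is analyticity. When it holds, neither caps nor a learned kernel are needed. We use the kernel
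$$k_*(x,x')=\frac1{2-\langle x,x'\rangle}$$
and the polynomial approximation method of Shalev-Shwartz et al. [2011].

**Theorem 5.1.** *For continuous $\varphi:\mathbb R\to\mathbb R$, the following are equivalent:*

*(a) $\mathcal F_{\varphi,B}$ is polynomially certifiable for every $B$.*

*(b) $\varphi$ is real-analytic.*

*(c) For every $B$ there is $\theta>0$ such that the ball $\{Q:d_{k_*}(Q,\hat P_n)\le2n^{-1/2}\}$ has gap $O(n^{-\theta})$, uniformly over all populations on $\mathcal X$.*

The proof is in Appendix C. In particular, plain MMD DRO certifies logistic regression at a polynomial rate that does not depend on the dimension. The proof also shows that the same ball has gap $O(1/\log n)$ for every Lipschitz loss. For the hinge loss, Theorem 4.1 says that other sets of polynomial size can improve only the power of the logarithm.

## Appendix A. Proofs of main structural results

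For a function on $\{\pm1\}^n$, write $q(y)=\sum_J\hat q(J)y^J$, where $y^J=\prod_{i\in J}y_i$. The noise operator $T_\rho$ multiplies $\hat q(J)$ by $\rho^{|J|}$. The norms $\|q\|_2$ and $\|q\|_4$ refer to the uniform measure, with the Frobenius norm for matrix values.

We need two lemmas. The first turns a representation of $\mathcal U$ into a factorization.

**Lemma A.1.** *Let $\mathcal U$ have size at most $r$, and let $\mathcal V\subseteq\mathcal U$ be finite and nonempty. There are positive semidefinite matrices $(A_Q)_{Q\in\mathcal V}$ of a common order at most $r+1$, with $\operatorname{tr}A_Q\le1$, such that the following holds. For every affine $a:\mathcal U\to[0,1]$ there is $B\succeq0$ with $\operatorname{tr}B\le r+1$ and $a(Q)=\operatorname{tr}(A_QB)$ on $\mathcal V$.*

*Proof.* Write $\mathcal U=\pi(\mathcal L\cap\mathbb S^r_+)$. After restricting to the range of a feasible matrix of maximal rank, we may assume that $\mathcal L$ contains a positive definite matrix. Strong duality then gives $B_0\succeq0$ and $b\ge0$ with $a(\pi(Y))=\operatorname{tr}(YB_0)+b$ on $\mathcal L$.

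Choose a feasible preimage $Y_Q$ of each $Q$, and set $A'_Q=Y_Q\oplus1$ and $B'=B_0\oplus b$. Compress these matrices to the span of the ranges of the $A'_Q$. Let $\bar A\succ0$ maximize the determinant over the convex hull of the $A'_Q$. First-order optimality gives $\operatorname{tr}(\bar A^{-1}A'_Q)\le r+1$. Also $\operatorname{tr}(\bar AB')\le1$, since it is an average of values of $a$. Take
$$A_Q=\frac{\bar A^{-1/2}A'_Q\bar A^{-1/2}}{r+1},\qquad B=(r+1)\,\bar A^{1/2}B'\bar A^{1/2}.\qquad∎$$

The second lemma is proved in Appendix B.

**Lemma A.2.** *Let $4\le\lambda\le n$ and $\rho=1/(20\sqrt{\lambda\log n})$. Let $A:\{\pm1\}^n\to\mathbb S^r_+$ satisfy $\operatorname{tr}A\le1$. For every integer $D\ge0$ there is a matrix polynomial $R$ of degree at most $D$ with*
$$\|T_\rho A-RR^\top\|_2\le4r\lambda^{-D/2}.$$

*Proof of Proposition 3.1.* Since $\eta\le1$, we may assume $n\ge1600$. Let $\rho$ be as in Lemma A.2.

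**Step 1: coverage gives a cube.** Draw points $x_i^+,x_i^-$, for $i\in[2n]$, independently from $\nu$. They form a pool of at most $4n$ points. Fix a rule of size at most $r$ and gap $\delta$ for each possible pool.

Draw uniform signs $\tau\in\{\pm1\}^{2n}$, and let the population put mass $1/(2n)$ on each $x_i^{\tau_i}$, counted with multiplicity. Generate its sample $S$ by drawing $n$ indices uniformly with replacement. Let $I$ consist of the $n$ smallest indices that were not drawn. Put $\sigma=\tau_I$, and identify $I$ with $[n]$.

Let $\Omega$ comprise the points, the drawn indices, and the signs outside $I$. Then $\Omega$ determines $\mathcal U=\mathcal U(S)$, and $\sigma$ is uniform given $\Omega$. Write $P_\sigma$ for the population. Given $\Omega$, we have
$$\mathbb E_{P_\sigma}[\ell_f]=\text{const}+\sum_{i\in I}e_{f,i}\sigma_i,\qquad e_{f,i}=\frac{\ell_f(x_i^+)-\ell_f(x_i^-)}{4n},\qquad|e_{f,i}|\le\frac1{4n}.$$
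Let $G$ be the set of $\sigma$ for which (1) holds with $P=P_\sigma$. Its expected density is at least $3/4$. Hence its density is at least $1/2$ with probability at least $1/2$.

**Step 2: the witness gives a nearly uniform vertex.** Draw $(f,\psi)$ independently of $\Omega$. Then draw independent signs $y_i$, for $i\in I$, with means $(\psi(x_i^+)-\psi(x_i^-))/2$. Put $W=\sum_ie_{f,i}y_i$. Given $(f,\psi)$ and $I$, the summands are independent with mean $\eta/(4n)$. Therefore
$$\mathbb E(W-\eta/4)^2\le\frac1{16n}.$$
For $1\le|J|\le K$, independence of the points and $\mathbb E_\nu[\psi]=0$ give
$$\mathbb E\big(\mathbb E[y^J\mid\Omega]\big)^2=\mathbb E\big(\tfrac12\langle\psi,\psi'\rangle_\nu\big)^{|J|}\le n^{-3|J|}.$$
Consequently $\beta=\sum_{1\le|J|\le K}|\mathbb E[y^J\mid\Omega]|$ has mean at most $\sum_{j\ge1}n^{-j/2}/j!\le2n^{-1/2}$.

By Markov's inequality, and because $\frac12+\frac15+\frac1{16}<1$, we can fix $\Omega$ so that
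$$|G|\ge2^{n-1},\qquad\beta\le\tfrac14,\qquad\mathbb E[(W-\eta/4)^2\mid\Omega]\le\tfrac1n.\tag{3}$$
From now on, $\mathbb E$ refers to $(f,\psi,y)$ given this $\Omega$. For any scalar or matrix polynomial $q$ of degree at most $2D+1=K/2$, Cauchy–Schwarz gives
$$\mathbb E\|q(y)\|_F^2=\sum_J\mathbb E[y^J]\sum_{J'}\langle\hat q(J'),\hat q(J'\triangle J)\rangle\le(1+\beta)\|q\|_2^2\le2\|q\|_2^2.\tag{4}$$

**Step 3: a small representation gives positivity.** Define
$$a_f(\sigma)=\sup_{Q\in\mathcal U}\mathbb E_Q[\ell_f]-\mathbb E_{P_\sigma}[\ell_f]=c_f-\sum_ie_{f,i}\sigma_i .$$
On $G$ we have $0\le a_f\le\delta$. The linear term has $L^2$ norm at most $1/(4\sqrt n)$. Averaging over $G$ therefore shows that
$$|c_f|\le\delta+n^{-1/2}.\tag{5}$$

Let $u=\mathbf 1_G$. Apply Lemma A.1 to $\{P_\sigma:\sigma\in G\}$, and set $A(\sigma)=0$ off $G$. Then
$$u(\sigma)a_f(\sigma)=\operatorname{tr}(A(\sigma)B_f)\quad\text{for all }\sigma,\qquad\operatorname{tr}A\le1,\quad\operatorname{tr}B_f\le r+1 .$$
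Let $\mathcal T$ denote $T_\rho$ followed by truncation to degree $2D$. By Lemma A.2, $\mathcal TA=RR^\top+E$, where $E$ has degree at most $2D$ and $\|E\|_2\le4(r+1)\lambda^{-D/2}$. Since $\operatorname{tr}(RR^\top B_f)\ge0$ pointwise, (4) and (2) give
$$\mathbb E\,\mathcal T(ua_f)(y)\ge-(r+1)\,\mathbb E\|E(y)\|_F\ge-8(r+1)^2\lambda^{-D/2}\ge-\frac{32}{n^2}.\tag{6}$$

**Step 4: evaluating the same expectation directly.** Let $g=\mathcal Tu$ and $q_i=\mathcal T(\sigma_iu)-\rho y_ig$. Then
$$\mathcal T(ua_f)(y)=g(y)\,(c_f-\rho W)-\sum_ie_{f,i}q_i(y).\tag{7}$$
The polynomial $q_i$ has degree at most $2D+1$. Its coefficient on $y^{J\triangle\{i\}}$ is
$$\hat u(J)\Big(\rho^{|J\triangle\{i\}|}\mathbf 1\{|J\triangle\{i\}|\le2D\}-\rho^{|J|+1}\mathbf 1\{|J|\le2D\}\Big).$$
If $i\in J$, the bracket is at most $\rho^{|J|-1}$ in absolute value. If $i\notin J$, it vanishes unless $|J|=2D$, in which case its absolute value is at most $\rho^{2D}$. Since $\rho^2\le1/\lambda$,
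$$\sum_i\|q_i\|_2^2\le\sum_J\hat u(J)^2\big(|J|\rho^{2|J|-2}+n\rho^{4D}\big)\le2.$$
By Cauchy–Schwarz and (4), the last sum in (7) has expected absolute value at most $1/(2\sqrt n)$.

Next, (3) and (4) give $\mathbb E\,g(y)\ge\hat u(\emptyset)-\beta\ge1/4$ and $\mathbb E\,g(y)^2\le2$. Substituting these bounds, (3) and (5) into (7) yields
$$\mathbb E\,\mathcal T(ua_f)(y)\le\sqrt2\,(\delta+n^{-1/2})-\frac{\rho\eta}{16}+\sqrt{\frac2n}+\frac1{2\sqrt n}.$$
Comparing with (6) gives $\rho\eta\le C(\delta+n^{-1/2})$, as required. ∎

## Appendix B. Sum-of-squares bounds

We prove Lemma A.2 one coordinate at a time, starting from a trace inequality.

**Lemma B.1.** *Let $1<p<2$, $\mu\ge1$ and $\rho>0$ satisfy $p\mu^p\rho^2\le p-1$. Let $Z,Y$ be symmetric with $Z\pm Y\succeq0$, and put*
$$G=\tfrac12\big(\sqrt{Z+\rho Y}+\sqrt{Z-\rho Y}\big),\qquad H=\tfrac12\big(\sqrt{Z+\rho Y}-\sqrt{Z-\rho Y}\big).$$
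*Then $\operatorname{tr}(G^2+\mu H^2)^p\le\frac12\operatorname{tr}(Z+Y)^p+\frac12\operatorname{tr}(Z-Y)^p$.*

*Proof.* For $0\le s\le1$, define
$$\gamma(s)=\tfrac12\operatorname{tr}(Z+sY)^p+\tfrac12\operatorname{tr}(Z-sY)^p-\operatorname{tr}Z^p.$$
For some $c_p>0$ we have $x^p=c_p\int_0^\infty t^{p-2}\big(x-t+\frac{t^2}{x+t}\big)\,dt$. The matrix $V_t=(Z+t)^{-1/2}Y(Z+t)^{-1/2}$ has operator norm below one. Expanding the resolvents gives
$$\gamma(s)=c_p\int_0^\infty t^p\sum_{i\ge1}s^{2i}\operatorname{tr}\big((Z+t)^{-1}V_t^{2i}\big)\,dt.$$
All terms are nonnegative, so $\gamma(\rho)\le\rho^2\gamma(1)$.

The scalar inequalities $t^p\ge t+(p-1)t\log t$ and $t\log t-t+1\ge(\sqrt t-1)^2$ imply, for $x,z\ge0$,
$$x^p-z^p-pz^{p-1}(x-z)\ge(p-1)z^{p-1}(\sqrt x-\sqrt z)^2.$$
Apply this to each pair of eigenvalues of a matrix $X\succeq0$ and of $Z$. Weight by the squared inner product of the eigenvectors, and sum. The result is
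$$\operatorname{tr}X^p-\operatorname{tr}Z^p-p\operatorname{tr}\big(Z^{p-1}(X-Z)\big)\ge(p-1)\big\|(\sqrt X-\sqrt Z)Z^{(p-1)/2}\big\|_F^2.$$
Averaging over $X=Z\pm\rho Y$ and using the parallelogram law gives $\gamma(\rho)\ge(p-1)\operatorname{tr}(Z^{p-1}H^2)$.

Finally, $G^2+H^2=Z$. Thus $N=G^2+\mu H^2$ equals $Z+(\mu-1)H^2$ and satisfies $N\preceq\mu Z$. By convexity of $\operatorname{tr}(\cdot)^p$ and operator monotonicity of $x^{p-1}$,
$$\operatorname{tr}N^p-\operatorname{tr}Z^p\le p(\mu-1)\operatorname{tr}(N^{p-1}H^2)\le p\mu^p\operatorname{tr}(Z^{p-1}H^2)\le\frac{p\mu^p\rho^2}{p-1}\gamma(1)\le\gamma(1).\qquad∎$$

*Proof of Lemma A.2.* Set $p=1+1/\log n$ and $\mu=3e\lambda$. Then $\mu^{p-1}\le3e^2$, so $p\mu^p\le18e^3\lambda\le400\lambda$. Hence Lemma B.1 applies.

We construct positive semidefinite matrices $M_i(\omega)$ of order $2^ir$, indexed by the last $n-i$ coordinates $\omega$. Start with $M_0=A$. Given $M_{i-1}$, write $M_{i-1}(\pm1,\omega)=Z\pm Y$. With $G,H$ as in Lemma B.1, set
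$$M_i(\omega)=\begin{pmatrix}G\\\sqrt\mu\,H\end{pmatrix}\begin{pmatrix}G\\\sqrt\mu\,H\end{pmatrix}^{\!\top}.$$
This matrix has the same nonzero eigenvalues as $G^2+\mu H^2$. By Lemma B.1, the average of $\operatorname{tr}M_i^p$ does not increase with $i$. Therefore $\operatorname{tr}M_n^p\le1$.

For $y_i=\pm1$, we also have
$$\begin{pmatrix}I&\mu^{-1/2}y_iI\end{pmatrix}M_i(\omega)\begin{pmatrix}I&\mu^{-1/2}y_iI\end{pmatrix}^{\!\top}=(G+y_iH)^2=Z+\rho y_iY.$$
The right side is $M_{i-1}$ with noise applied in coordinate $i$. By induction, $T_\rho A(y)=V(y)M_nV(y)^\top$, where $V(y)$ is the block row with entries $\mu^{-|J|/2}y^JI_r$ for $J\subseteq[n]$. So $T_\rho A=FF^\top$ with $F(y)=V(y)\sqrt{M_n}$.

Let $F_j$ be the degree-$j$ part of $F$, and let $\Pi_j$ project onto the blocks with $|J|=j$. Hölder's inequality for Schatten norms gives
$$\|F_j\|_2^2=\mu^{-j}\operatorname{tr}(\Pi_jM_n)\le\mu^{-j}(rn^j)^{1-1/p}\le r(3\lambda)^{-j}.$$
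Bonami's inequality states that $\|q\|_4\le3^{j/2}\|q\|_2$ for polynomials of degree $j$ [O'Donnell, 2014, Chapter 9]. It extends to matrix values by Minkowski's inequality. Hence $\|F_j\|_4\le\sqrt r\,\lambda^{-j/2}$.

Take $R=\sum_{j\le D}F_j$. Since $\lambda\ge4$, we have $\|F\|_4,\|R\|_4\le2\sqrt r$ and $\|F-R\|_4\le\sqrt r\,\lambda^{-D/2}$. We conclude that
$$\|FF^\top-RR^\top\|_2\le\|F-R\|_4\big(\|F\|_4+\|R\|_4\big)\le4r\lambda^{-D/2}.\qquad∎$$

## Appendix C. Proofs for Section 5

For a continuous function on a compact interval, let $E_j$ be its best uniform approximation error by polynomials of degree less than $j$. We use three classical theorems.

- **Bernstein** [DeVore and Lorentz, 1993, Chapter 7]: the function is analytic on a neighborhood of the interval if and only if $E_j=O(\gamma^j)$ for some $\gamma<1$.
- **Jackson** [same reference]: if the function is Lipschitz, then $E_j=O(1/j)$.
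- **Whitney**, with the constant of Sendov [1987]: $E_j\le6\sup|\nabla_h^j\varphi(t)|$, where the supremum is over differences whose nodes lie in the interval.

*Proof of Theorem 5.1.* **(a) implies (b).** Fix $t_0$, and let $B^2=2((|t_0|+1)^2+1)$. Take $a$ and $\theta\le1/2$ from (a), and put $\lambda=n^\theta$. As in Corollary 3.1, $K$ does not depend on $n$. By Proposition 3.1, every witness with $K$-correlation at most $n^{-3}$ has strength $O(n^{-\theta/4})$.

Set $m=\lceil8/\theta\rceil$ and $b=4^{3m}K$, and consider the interval $[t_0-b^{-1/2},\,t_0+b^{-1/2}]$. If the nodes of $\nabla^j_h\varphi(t)$ lie in it, then $|t|\le|t_0|+1$ and $h^2j^2b\le1$. So Lemma 4.1 applies. For $n=2^{mj}$, its witness has $K$-correlation at most $2^{-3mj}=n^{-3}$. Therefore, uniformly over these differences,
$$|\nabla_h^j\varphi(t)|=O(2^jn^{-\theta/4})=O(2^{-j}).$$
By the theorems of Whitney and Bernstein, $\varphi$ is analytic near $t_0$.

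**(b) implies (c).** The ball contains $P$ with probability at least $3/4$, by Markov's inequality. Let $q(t)=\sum_{i<j}q_it^i$ be the best approximation to $\varphi(Bt)$ on $[-1,1]$, so that $|q|\le2$ there. Bernstein's growth inequality gives $|q(z)|\le2(1+\sqrt2)^j$ on the unit circle. By Parseval's identity, $\sum_iq_i^2\le4(1+\sqrt2)^{2j}$.

Since $k_*(x,x')=\sum_{i\ge0}2^{-i-1}\langle x,x'\rangle^i$, the function $g_w(x)=q(\langle w,x\rangle/B)$ satisfies
$$\|g_w\|_{\mathcal H_{k_*}}^2\le\sum_{i<j}2^{i+1}q_i^2\le4\cdot16^j.$$
Thus, whenever $P$ and $Q$ lie in the ball,
$$\mathbb E_Q[\ell_w]-\mathbb E_P[\ell_w]\le2E_j+8\cdot4^jn^{-1/2}.$$
Take $j=\lceil\frac14\log_4n\rceil$. The second term is $O(n^{-1/4})$, and the first decays polynomially in $n$ by Bernstein's theorem. If $\varphi$ is only Lipschitz, Jackson's theorem gives gap $O(1/\log n)$ instead.

**(c) implies (a).** The restriction of the ball to a pool of at most $4n$ points has size at most $8n+1$. ∎
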